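\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\renewcommand{\dim}{\mathrm{dim}}
\newcommand{\ddim}{\mathrm{Dim}}
\newcommand{\sdim}{\mathrm{sdim}}
\newcommand{\sz}{\mathrm{sz}}
\newcommand{\hgt}{\mathrm{ht}}
\newcommand{\cyl}[1]{[\![#1]\!]}
\newcommand{\uh}{{\upharpoonright}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\title{Length Functions and the Redundancy of Bijections Between Self-Similar Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Porter obtained dimension formulas for points in a self-similar fractal tree by coding the tree bijectively, at no excess cost, over an alphabet with unequal letter costs. We ask how much excess cost, or redundancy, a bijection and its inverse need when the costs on both sides are prescribed. For almost every pair of real-valued length functions on $k$ and $k'\geq k$ letters, the optimal redundancy for $n$ symbols has order $(\log n)^{1/k}$. For such pairs, and relative to an oracle for the costs, the lower bound holds at every Martin-L\"of random point, and the supremum of the normalized effective dimensions of points recodable with constant redundancy $G$ is $1-2^{-\Theta(G^k)}$. The integer-valued length functions of finite trees behave differently: either the two spaces are bi-Lipschitz equivalent, or the optimal order is $\log n$. When two such length functions have capacities with irrational ratio, we find the exact constants in both directions.
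\end{abstract}

\maketitle

\section{Opening}

A finite tree $T$ generates a self-similar fractal $F_T$, whose points are the infinite concatenations of terminal nodes of $T$. Adapting a theorem of Lutz and Mayordomo \cite{LM}, Porter \cite{Por} showed that every $z\in F_T$ satisfies
\[
\dim(z)=\sdim(F_T)\,\dim^{\mu_{\ell_T}}(x).
\]
Here $x$ lists the terminal nodes that make up $z$, and the length function $\ell_T$ charges each terminal node its depth. The proof rests on the fact that $z\mapsto x$ is a bijection under which corresponding initial segments have exactly the same cost, with the channel capacity converting cost into bits.

This exactness is available because $\ell_T$ is made to fit $T$. We examine how much of it survives when the length function is prescribed. The dimension formula survives, because any two length functions admit a bijection that preserves the cost of $n$ symbols up to $O(\log n)$ bits. The question is how small this error, the \emph{redundancy}, can be made. The answer depends on the arithmetic of the costs.

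\begin{enumerate}
\item For almost every pair of real-valued length functions on $k$ and $k'\geq k$ letters, some bijection has redundancy $C(\log n)^{1/k}$ in both directions. If $C$ is replaced by a small enough constant, not even one Martin-L\"of random point can be recoded (Theorem \ref{thm-main}).
\item For the same pairs, the supremum of $\dim^{\mu_\ell}(x)$ over points $x$ that can be recoded with constant redundancy $G$ is $1-2^{-\Theta(G^k)}$ as $G\to\infty$.
\item For two integer-valued length functions whose capacities have irrational ratio, redundancies $a\log n+O(1)$ and $a'\log n+O(1)$ are simultaneously possible in the two directions if and only if $a>1/d$ and $a'>1/d'$. Here $d,d'$ are the algebraic degrees of the two Perron eigenvalues, after each length function is divided by the gcd of its values (Theorem \ref{thm-degree}).
\item For any two integer-valued length functions, a bijection with redundancy $o(\log n)$ exists only if the two spaces are bi-Lipschitz equivalent (Theorem \ref{thm-gap}).
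\end{enumerate}

In (1) and (2), effective notions are relative to an oracle for the costs. Geometrically, (1) says that two typical self-similar Cantor sets of equal dimension, with $k$ and $k'\geq k$ pieces, are homeomorphic with distortion $\exp\bigl(C(\log\log(1/r))^{1/k}\bigr)$ at scale $r$, and that only the constant can be improved.

Section \ref{sec-background} fixes notation and states the results we quote, and Section \ref{sec-picture} describes earlier work. Section \ref{sec-real} contains the construction of bijections and the proofs of (1) and (2). In Section \ref{sec-trees} we return to finite trees and prove (3) and (4).

\section{Background}\label{sec-background}

Let $\Sigma_k=\{0,\dots,k-1\}$, where $k\geq2$. We write $x\uh n$ for the first $n$ symbols of $x\in\Sigma_k^\infty$, $\preceq$ for the prefix order, $x\wedge\tilde x$ for the longest common prefix, and $\cyl\sigma$ for the cylinder of a string $\sigma$. Logarithms are to base $2$. In redundancy bounds and error terms, $\log n$ stands for $\log(n+2)$.

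A \emph{length function} is a map $\ell:\Sigma_k\to(0,\infty)$, extended additively to strings. Its \emph{capacity} is the number $\alpha$ with $\sum_i2^{-\alpha\ell(i)}=1$. It determines the Bernoulli measure $\mu_\ell(\sigma)=2^{-\alpha\ell(\sigma)}$ and the metric $\mu_\ell(x\wedge\tilde x)$. We call the numbers $\mu_\ell(i)$ the \emph{weights} of $\ell$. ``Almost every $\ell$'' refers to Lebesgue measure. For properties of the weights, this is the same as Lebesgue measure on the simplex of weights.

If $T$ is a finite tree with terminal nodes $\tau_0,\dots,\tau_{k-1}$, then $\ell_T(i)=|\tau_i|$, and the point $\tau_{x(0)}\tau_{x(1)}\cdots$ of $F_T$ has \emph{coding sequence} $x$. In this case $2^\alpha$ is the Perron eigenvalue of the graph of $T$ \cite[Theorem 5.3]{Por}.

Throughout, $\ell$ and $\ell'$ are length functions on $k$ and $k'$ letters, with capacities $\alpha,\alpha'$ and measures $\mu,\mu'$ on $X=\Sigma_k^\infty$ and $X'=\Sigma_{k'}^\infty$. We fix a rational $p>0$ that is at most every weight of both. All weights then lie in $[p,1-p]$. Constants may depend on $\ell$ and $\ell'$.

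The \emph{$r$-cells} of $X$ or $X'$ are the maximal cylinders of measure at most $r$. They partition the space, and for $r\leq1$ their measures lie in $(pr,r]$. A cylinder of measure at most $r$ lies in one $r$-cell, and a cylinder of measure at least $r$ is a union of $r$-cells. A set is \emph{$r$-coarse} if it is a union of cylinders of measure at least $r$. Such a union can be taken finite and disjoint, and intersections of $r$-coarse sets are $r$-coarse.

All effective notions are relative to an arbitrary fixed oracle that computes $\ell$ and $\ell'$. For integer costs the oracle may be empty. The sign of a rational polynomial in the weights is then decidable. Indeed, the polynomials that vanish form a finitely generated ideal, and all other signs can be found by approximation.

We view a \emph{Turing functional} $\Phi$ as a c.e.\ relation $\tau\preceq\Phi(\sigma)$ between strings. It holds when $\tau$ is empty, it persists when $\sigma$ is extended or $\tau$ is shortened, and the strings $\tau$ related to a given $\sigma$ are pairwise comparable. With $K$ denoting prefix-free complexity,
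\[
\dim^\mu(x)=\liminf_{n\to\infty}\frac{K(x\uh n)}{-\log\mu(x\uh n)},
\]
and $\ddim^\mu(x)$ is the corresponding upper limit. A point $x$ is Martin-L\"of random for $\mu$ if and only if $K(x\uh n)\geq-\log\mu(x\uh n)-O(1)$. The coding theorem states that $K\leq-\log m+O(1)$ for every lower semicomputable summable function $m\geq0$ on strings. See \cite{DH}.

We need some number theory. For a nonzero integer polynomial $P$, let $\sz(P)=\deg P+\log\|P\|_1$, where $\|P\|_1$ is the sum of the absolute values of the coefficients. Note that $\sz(PQ)\leq\sz(P)+\sz(Q)$.

\begin{thm}[Nesterenko \cite{Nes} for $m=1$, Mikhailov \cite{Mik} in general]\label{thm-mik}
For almost every $\theta\in\mathbb R^m$ there is $C$ such that $\log|P(\theta)|\geq-C\,\sz(P)^{m+1}$ for every nonzero integer polynomial $P$ in $m$ variables.
\end{thm}

We write $\hgt$ for the absolute logarithmic Weil height \cite[Chapter 1]{BG}. In a fixed number field, only finitely many elements have height below a given bound (Northcott), and distinct elements of height at most $D$ differ by at least $2^{-O(D+1)}$ (Liouville). If $\lambda,\lambda'$ are multiplicatively independent algebraic numbers, then for some $c>0$,
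\begin{equation}\label{eq-height}
\hgt(\lambda^u\lambda'^{\,v})\geq c\max(|u|,|v|)\qquad(u,v\in\Z).
\end{equation}
Indeed, by the product formula the left side extends to a seminorm on $\mathbb R^2$. Each of its balls contains finitely many lattice points, so it is a norm.

\section{The bigger picture}\label{sec-picture}

Bounded redundancy corresponds to bi-Lipschitz equivalence, which has been studied extensively for dust-like self-similar sets, that is, those whose first-level pieces are disjoint. Cooper and Pignataro \cite{CP} and Falconer and Marsh \cite{FM} found algebraic obstructions by comparing the measure of a cylinder with that of its image. Xi and Xiong \cite{XX} classified the sets with commensurable ratios, which correspond to integer costs. Lipschitz surjections were studied by Balka and Keleti \cite{BK} and by Ruan and Xiao \cite{RX}. G\'asp\'ar \cite{Gas} has determined when they exist between sets of equal dimension, provided one set has commensurable ratios.

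Less is known about how badly equivalence can fail. Xi \cite{Xi} proved that dust-like self-conformal sets of equal dimension are quasi-Lipschitz equivalent, which in our terms means redundancy $o(n)$. The work of Mattila and Saaranen \cite{MS} yields bi-Lipschitz equivalent subsets of any smaller dimension. For typical self-similar sets, our results give the sharp order in both statements. We know of no earlier determination of either rate.

The word redundancy comes from the study of oracle use. Barmpalias and Lewis-Pye \cite{BL} showed that, for computable nondecreasing $g$ with $\sum2^{-g(n)}<\infty$, every binary sequence is computable from a random one with use $n+g(n)$. The matching lower bound, due to them and Teutsch \cite{BLT}, exploits the restricted set of values that the measure of a preimage can take. In source coding, Diophantine approximation was used by Bugeaud, Drmota and Szpankowski \cite{BDS}. Shayevitz, Meron, Feder and Zamir \cite{SMFZ} proved an exponential lower bound on the per-symbol redundancy of binary codes with bounded delay, valid for almost all sources.

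Our lower bounds follow the pattern of \cite{FM,BLT,SMFZ}: preimages cannot be divided in exactly the right proportions, and the errors accumulate. The main work here is to show that a single bijection can use essentially all of the available arithmetic precision, in both directions and at every point. We do not determine the best constants in Theorem \ref{thm-main}, nor the optimal order for real costs when only one direction is constrained.

\section{Recoding with real-valued costs}\label{sec-real}

\subsection{Redundancy and the dimension formulas}
Redundancy bounds $g,g'$ are always nonnegative, nondecreasing and $O(\log n)$.

\begin{dfn}
A functional $\Phi$ \emph{computes $y\in X'$ from $x\in X$ with redundancy $g$} if for every $n$ there is $\sigma\prec x$ with $y\uh n\preceq\Phi(\sigma)$ and
\[
\alpha\ell(\sigma)\leq\alpha'\ell'(y\uh n)+g(n),\qquad\text{that is,}\qquad\mu(\sigma)\geq2^{-g(n)}\mu'(y\uh n).
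\]
The points $x$ and $y$ are \emph{$g$-equivalent} if each is computed from the other with redundancy $g$. A \emph{recoding with redundancy $(g,g')$} is a bijection $f:X\to X'$ such that one functional computes every $f(x)$ from $x$ with redundancy $g$, and another computes every $x$ from $f(x)$ with redundancy $g'$. If $g=g'$, we speak of redundancy $g$.
\end{dfn}

\begin{prop}\label{prop-dim}
Let $x$ and $y$ be $g$-equivalent. If $\mu(x\uh i)/\mu'(y\uh j)\in[p,1/p]$, then $K(x\uh i)=K(y\uh j)+O(\log j)$. Hence $\dim^\mu(x)=\dim^{\mu'}(y)$ and $\ddim^\mu(x)=\ddim^{\mu'}(y)$.
\end{prop}

\begin{proof}
The numbers $i+1$ and $j+1$ are comparable. The string $y\uh j$ is computed from a prefix of $x$ of measure at least $p2^{-g(j)}\mu(x\uh i)$, and so of length at most $i+O(\log j)$. Thus $K(y\uh j)\leq K(x\uh i)+O(\log j)$, and the reverse inequality is symmetric. Finally, every $i$ has a corresponding $j$, and conversely.
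\end{proof}

In particular, if the coding sequence of $z\in F_T$ is $g$-equivalent to $y$, then \cite[Theorem 4.2]{Por} gives
\[
\dim(z)=\sdim(F_T)\,\dim^{\mu'}(y),\qquad\ddim(z)=\sdim(F_T)\,\ddim^{\mu'}(y).
\]

\begin{dfn}
Let $\kappa(\ell)$ be one plus the transcendence degree over $\Q$ of the field generated by the weights of $\ell$. We call $\ell$ \emph{Diophantine} if either $\kappa(\ell)=1$, or there are a transcendence basis $\theta$ consisting of weights and a constant $C$ such that $\log|P(\theta)|\geq-C\,\sz(P)^{\kappa(\ell)}$ for all nonzero integer polynomials $P$.
\end{dfn}

Every $\ell_T$ is Diophantine with $\kappa=1$. By Theorem \ref{thm-mik}, almost every length function on $k$ letters is Diophantine with $\kappa=k$. Our main theorem covers both cases.

\begin{thm}\label{thm-main}
Let $\ell$ be Diophantine, let $\kappa=\kappa(\ell)$, and let $k'\geq\max(\kappa,2)$. For almost every length function $\ell'$ on $k'$ letters there are $c,C>0$ such that the following hold.
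\begin{itemize}
\item[(i)] There is a recoding with redundancy $C(\log n)^{1/\kappa}$.
\item[(ii)] If $x$ and $y$ are $g$-equivalent with $g(n)\leq c(\log n)^{1/\kappa}+O(1)$, then neither is Martin-L\"of random. In particular, no recoding has such a redundancy.
\item[(iii)] For all large constants $G$,
\[
1-2^{-cG^\kappa}\leq\sup\{\dim^\mu(x):x\text{ is $G$-equivalent to some }y\in X'\}\leq1-2^{-CG^\kappa},
\]
and the same holds for $\ddim^\mu$.
\end{itemize}
The exceptional set and the constants do not depend on the oracle.
\end{thm}

\subsection{A lower bound at individual points}
Let $\cR(D)$ be the set of ratios $\mu(U)/\mu(V)$, where $U$ and $V\neq\emptyset$ are unions of cylinders of length $D$ in $X$. Put $C_0=\lceil2\log p/\log(1-p)\rceil$.

\begin{lem}\label{lem-count}
For every $\ell$ and $D\geq1$, we have $\log|\cR(D)|=O(D^{\kappa(\ell)})$.
\end{lem}

\begin{proof}
Let $\theta$ be a transcendence basis of the field generated by the weights, and let $e_1=1,\dots,e_r$ be a basis of this field over $\Q(\theta)$. Choose a nonzero $Q\in\Z[\theta]$ such that every $Q\mu(i)e_j$ is a $\Z[\theta]$-combination of $e_1,\dots,e_r$. If $U$ is a union of cylinders of length $D$, then $\mu(U)$ is a sum of at most $k^D$ products of $D$ weights. Hence $Q^D\mu(U)=\sum_jP_j(\theta)e_j$, where each $P_j$ has degree $O(D)$ and integer coefficients of size $2^{O(D)}$. There are $O(D^{\kappa(\ell)-1})$ coefficients in all.
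\end{proof}

\begin{lem}\label{lem-survive}
Fix functionals $\Phi$ from $X$ to $X'$ and $\Psi$ from $X'$ to $X$. For $n,G\in\N$, let $\eps$ be the distance from $\mu'(0)$ to $\cR(C_0(G+1))$. There is a set $S_{n,G}\subseteq\Sigma_{k'}^n$, c.e.\ uniformly in $n$ and $G$, such that
\[
\sum_{\tau\in S_{n,G}}\mu'(\tau)\leq2^{G/2}e^{-n\eps^2/8},
\]
and $y\uh n\in S_{n,G}$ whenever $x,y$ are $g$-equivalent via $\Phi,\Psi$ with $g(C_0n)\leq G$.
\end{lem}

\begin{proof}
For $|\tau|\leq n$, let $W_\tau$ be the set of $x\in X$ such that
\begin{itemize}
\item[(a)] some $\sigma\prec x$ with $\mu(\sigma)\geq2^{-G}\mu'(\tau)$ satisfies $\tau\preceq\Phi(\sigma)$, and
\item[(b)] the $(2^G\mu'(\tau)/p)$-cell $\cyl{\sigma^*}$ containing $x$ satisfies $\sigma^*\preceq\Psi(\tau)$.
\end{itemize}
Let $U_\tau=\bigcap_{\tau'\preceq\tau}W_{\tau'}$, and let $S_{n,G}$ consist of the $\tau$ of length $n$ with $U_\tau\neq\emptyset$. This set is uniformly c.e.

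Suppose that $x,y$ are as in the statement and $\tau=y\uh j$ with $j\leq n$. Then (a) holds. Condition (b) is trivial if $\sigma^*$ is empty. Otherwise $\mu(\sigma^*)>2^G\mu'(\tau)\geq p^j$, so $|\sigma^*|\leq C_0n$. Therefore $\Psi$ computes $\sigma^*$ from a prefix of $y$ of measure at least $2^{-G}\mu(\sigma^*)>\mu'(\tau)$. That prefix is a prefix of $\tau$, which gives (b). Thus $x\in U_{y\uh n}$.

The sets $U_{\tau i}$ are disjoint subsets of $U_\tau$. Each $U_\tau$ is $2^{-G}\mu'(\tau)$-coarse. It lies in a single cylinder of measure at most $2^G\mu'(\tau)/p$, since at most one cell can satisfy (b). Inside that cylinder, $U_\tau$ and $U_{\tau0}$ are unions of cylinders of relative measure at least $p^24^{-G}$, and hence of relative length at most $C_0(G+1)$. So if $U_\tau\neq\emptyset$ and $r_i=\mu(U_{\tau i})/\mu(U_\tau)$, then $|r_0-\mu'(0)|\geq\eps$. As $\sum_ir_i\leq1$,
\begin{equation}\label{eq-hell}
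\sum_i\sqrt{r_i\mu'(i)}\leq1-\frac12\sum_i\Bigl(\sqrt{r_i}-\sqrt{\mu'(i)}\Bigr)^2\leq1-\frac{\eps^2}8 .
\end{equation}
By induction, $\sum_{|\tau|=n}\sqrt{\mu(U_\tau)\mu'(\tau)}\leq e^{-n\eps^2/8}$. Each $\tau\in S_{n,G}$ contributes at least $2^{-G/2}\mu'(\tau)$ to this sum.
\end{proof}

Consequently, a point that can be recoded cheaply must be compressible. No Diophantine assumption on $\ell$ is needed for this.

\begin{thm}\label{thm-lower}
For every $\ell$ and almost every $\ell'$ there is $C$ such that, whenever $y\in X'$ is $g$-equivalent to a point of $X$,
\[
K(y\uh n)\leq-\log\mu'(y\uh n)-n\,2^{-C(g(C_0n)+1)^{\kappa(\ell)}}+O(\log n).
\]
\end{thm}

\begin{proof}
By Lemma \ref{lem-count} and the Borel--Cantelli lemma, for almost every value of $\mu'(0)$ there is an integer $C_1$ such that
\begin{equation}\label{eq-sep}
\mathrm{dist}(\mu'(0),\cR(D))\geq2^{-C_1D^{\kappa(\ell)}}\qquad\text{for all }D\geq1.
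\end{equation}
Let $\eps_G$ be the right side for $D=C_0(G+1)$. By Lemma \ref{lem-survive}, the numbers
\[
\mu'(\tau)\,2^{-G/2}e^{n\eps_G^2/8}(n+1)^{-2}(G+1)^{-2}\qquad(n,G\in\N,\ \tau\in S_{n,G})
\]
have a finite sum. Apply the coding theorem and take $G=\lceil g(C_0n)\rceil=O(\log n)$.
\end{proof}

\subsection{Dividing a cylinder in a given proportion}
To build a bijection we will cut sets alternately in $X$ and in $X'$. A very accurate cut could leave thin slivers, which would be expensive to match later. The following notion rules this out.

A clopen set $U$ is \emph{$\gamma$-thick below $r$} if, for every cylinder $Z$ of measure at most $r$ that meets $U$, the set $U\cap Z$ contains a cylinder of measure at least $\gamma\mu(Z)$. When $r=1$ we simply say \emph{$\gamma$-thick}.

\begin{dfn}
A computable nondecreasing function $h:\N\to\N$ is a \emph{resolution} for $\ell$ if there is $\gamma>0$ with the following property. For all $q\in\N$ and $t\in[\frac14,\frac34]$ there is $E\subseteq X$ with $|\mu(E)-t|\leq2^{-q}$ such that $E$ and its complement are $\gamma$-thick and $2^{-h(q)}$-coarse.
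\end{dfn}

The next lemma reduces the search for resolutions to an approximation problem.

\begin{lem}\label{lem-realize}
For $0<\eta\leq p/8$ there is $C$ with the following property. Let $n,M\geq1$ be integers, and let $\cW$ be a nonempty finite set of strings with $M|\cW|\leq(4\eta)^{-n}/(Cn^k)$. Suppose that every $s\in[0,1/p]$ is within $\eps$ of a sum $\sum_{w\in\cW}a_w\mu(w)$ with integers $|a_w|\leq M$. Then for every $t\in[\frac14,\frac34]$ there is $E$ with $|\mu(E)-t|\leq\eta^n\eps$ such that $E$ and its complement are $p^3\eta^2$-thick and $\bigl(p^2\eta^n\min_{w\in\cW}\mu(w)\bigr)$-coarse.
\end{lem}

\begin{proof}
We colour $X$ red and blue, and $E$ will be the red set. The \emph{deficits} of a partial colouring are $t$ minus the red measure and $1-t$ minus the blue measure. Their sum is the uncoloured measure.

We first perform $n$ rounds. After $i$ rounds, the red and blue sets will be unions of $\eta^i$-cells, and both deficits will lie in $[4^{-i-1},3\cdot4^{-i-1}]$. This holds for $i=0$. In round $i+1$, begin by colouring one $\eta^{i+1}$-cell red and one blue inside each uncoloured $\eta^i$-cell. This lowers each deficit by at most $(\eta/p)\cdot6\cdot4^{-i-1}\leq3\cdot4^{-i-2}$, so both remain at least $4^{-i-2}$. Then give further $\eta^{i+1}$-cells to each colour until its deficit is at most $3\cdot4^{-i-2}$. Since $\eta^{i+1}\leq2\cdot4^{-i-2}$, the deficits stay at least $4^{-i-2}$. In particular, uncoloured cells never run out.

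After round $n$, at least $(4\eta)^{-n}/2$ of the $\eta^n$-cells are uncoloured. They have length $O(n)$, so their measures take $O(n^k)$ values. If $C$ is large, we can therefore reserve $2M|\cW|$ of them, with a common measure $r\in(p\eta^n,\eta^n]$ and total measure at most $4^{-n-1}$.

For $w\in\cW$, let $B_w$ be the set of points outside $\cyl w$ whose first disagreement with $w$ occurs at an even position, and let $A_w=B_w\cup\cyl w$. These sets and their complements are $p\mu(w)$-coarse. They are also $p^2$-thick. To see this, note that only proper prefixes of $w$ need checking. A prefix of length at most $|w|-2$ has one extension inside the set and one outside it, each by at most two symbols. For the prefix of length $|w|-1$, every one-symbol extension lies entirely inside or entirely outside.

Allot $2M$ reserved cells to each $w$. Provisionally, let the red part be a scaled copy of $A_w$ in $M$ of them and of $B_w$ in the other $M$, with the rest of each cell blue. Both deficits remain nonnegative. Next colour unreserved cells red until the red deficit lies in $[0,\eta^n)$, and colour the remaining cells blue. The red deficit is now $sr$ for some $s\in[0,1/p]$. Choose integers $a_w$ for this $s$, and change the number of copies of $A_w$ to $M+a_w$ and of $B_w$ to $M-a_w$. The red measure changes by $r\sum a_w\mu(w)$, so $|\mu(E)-t|\leq\eta^n\eps$.

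Coarseness is clear. For thickness, let $Z$ be a cylinder containing a point $x$ of a given colour. If $\mu(Z)\leq\eta^n$, then $Z$ lies in an $\eta^n$-cell, within which both colours are $p^2$-thick. Otherwise let $i\leq n$ be least with $\eta^i\leq\mu(Z)$, so that $\eta^i\geq\eta\mu(Z)$. The $\eta^i$-cell of $x$ lies in $Z$. If $i<n$, this cell contains an $\eta^{i+1}$-cell of the colour of $x$. If $i=n$, it contains a cylinder of that colour of measure at least $p^3\eta^n$. In both cases the cylinder found has measure at least $p^3\eta^2\mu(Z)$.
\end{proof}

If $\ell$ is integer-valued, dividing it by the gcd of its values leaves $\mu$ unchanged. We always make this normalization, and we put $\lambda=2^\alpha$. The equation $\sum_i\lambda^{-\ell(i)}=1$ shows that $\lambda$ is an algebraic integer. We call $d=[\Q(\lambda):\Q]$ the \emph{degree} of $\ell$.

\begin{thm}\label{thm-res}
\leavevmode
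\begin{itemize}
\item[(i)] Every length function has a resolution $h(q)=O(q+1)$.
\item[(ii)] A Diophantine $\ell$ has a resolution $h(q)=O((q+1)^{1/\kappa(\ell)})$.
\item[(iii)] An integer-valued $\ell$ of degree $d$ has a resolution $h(q)=aq+O(1)$ for every rational $a>1/d$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Apply Lemma \ref{lem-realize} with $\eta=p/8$, $M=1$, $\eps=1/p$, $n=q+O(1)$, and $\cW$ consisting of the empty string.

\medskip
\noindent(ii) By (i) we may assume $\kappa=\kappa(\ell)\geq2$. Let $\theta$ be the transcendence basis in the definition.

\medskip
\noindent\emph{Claim:} There is $C_2$ such that for every $j\in\N$ some integer polynomial $Q_j$ satisfies $\sz(Q_j)=O(j^{1/\kappa})$ and $2^{-j}\leq Q_j(\theta)\leq C_22^{-j}$.

\medskip
There are at least $2^{D^\kappa}$ polynomials of degree at most $D$ in each of the $\kappa-1$ variables with integer coefficients in $[0,2^D)$. Their values at $\theta$ lie in $[0,2^D(D+1)^{\kappa-1}]$. Take the difference of two with closest values. By the Diophantine condition, for all $D\geq D_0$ this gives a polynomial $P_D$ with $\sz(P_D)=O(D)$ and
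\[
D^\kappa/2\leq b_D:=-\log|P_D(\theta)|\leq C_1D^\kappa .
\]
Start with $u=j$. While $u\geq C_1D_0^\kappa$, select $D=\lfloor(u/C_1)^{1/\kappa}\rfloor$ and replace $u$ by $u-b_D$. Since $u/(2^{\kappa+1}C_1)\leq b_D\leq u$, the values of $u$ stay nonnegative and decrease geometrically. The selected integers $D$ therefore sum to $O(j^{1/\kappa})$. The product of the corresponding $P_D$ has absolute value $2^{-j+u}$ at $\theta$, where the final $u$ lies in $[0,C_1D_0^\kappa)$. Adjusting its sign proves the claim.

Given $s\in[0,1/p]$, subtract from $s$ the largest integer multiple of $Q_0(\theta)$ that leaves a nonnegative remainder, then do the same with $Q_1(\theta)$, and so on. The multipliers are at most $\max(1/p,2C_2)$, and the remainder after $Q_j$ is less than $C_22^{-j}$. Stopping at $j=q+O(1)$ gives an integer polynomial $P$ with $|P(\theta)-s|\leq2^{-q}$, degree at most $D$, and coefficients at most $2^D$ in absolute value. Here $D=O((q+1)^{1/\kappa})$ does not depend on $s$.

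Every monomial in $\theta$ of degree at most $D$ equals $\mu(w)$ for a string $w$ of length at most $D$. Let $\cW$ contain one such string for each monomial. Lemma \ref{lem-realize} applies with $\eta=p/8$, $M=2^D$ and $n=O(D)$, and the resulting sets are $2^{-O(D)}$-coarse.

\medskip
\noindent(iii) Every large integer is the cost of a string, so there are strings $w_0,\dots,w_{d-1}$ with $\mu(w_i)=\mu(w_0)\lambda^i$. These form $\cW$. We use coordinates in the basis $1,\lambda,\dots,\lambda^{d-1}$ of $\Z[\lambda]$.

For $L\geq1$, the pigeonhole principle gives a nonzero $\beta\in\Z[\lambda]$ with coordinates at most $L$ in absolute value and $|\beta|=O(L^{1-d})$. The numbers $\beta,\beta\lambda,\dots,\beta\lambda^{d-1}$ are all $O(L^{1-d})$, and their coordinate vectors are linearly independent and of size $O(L)$. Express $(s/\mu(w_0),0,\dots,0)$ as a real combination of these vectors and round the coefficients. The result is an integer vector $(a_i)$ of size $O(L)$ with $|\sum a_i\mu(w_i)-s|=O(L^{1-d})$. Thus, for large $M$, the approximation hypothesis of Lemma \ref{lem-realize} holds with $\eps=O(M^{1-d})$.

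Choose $\eta\leq p/8$ with $(5\eta)^d\leq\eta^{1/a}$, and take $M$ as large as the lemma allows. The error is $O(\eta^nM^{1-d})=O((5\eta)^{nd})=O(\eta^{n/a})$, and the sets are $c\eta^n$-coarse for a constant $c>0$. Now take $n=aq/\log(1/\eta)+O(1)$.
\end{proof}

\subsection{Building a bijection}
Fix resolutions $h,h'$ for $\ell,\ell'$, with a common rational thickness constant $\gamma\leq1$. In this subsection ``thick'' means $\gamma$-thick, $|U|$ is the measure of $U$ in the space containing it, and $\delta=\gamma^2p^4/8$.

Let $U,V$ be nonempty clopen sets, one in $X$ and the other in $X'$, in either order. For $r\leq1$, the pair $(U,V)$ is \emph{$r$-matched} if
\begin{itemize}
\item $V$ lies in an $r$-cell and is thick below $r$,
\item $U$ is thick below $\delta r$, and
\item $p/2\leq|V|/|U|\leq2/p$.
\end{itemize}

\begin{lem}\label{lem-refine}
Let $(U,V)$ be $r$-matched, let $q\in\N$, and let $U_1,\dots,U_n$ be the nonempty intersections of $U$ with $\delta r$-cells. Then $V$ has a partition into sets $V_1,\dots,V_n$, thick below $\delta^2r$, such that
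\[
(1-2^{-q})\frac{|V|}{|U|}\leq\frac{|V_i|}{|U_i|}\leq(1+2^{-q})\frac{|V|}{|U|}.
\]
Each $V_i$ is the intersection of $V$ with a $p\delta^2r2^{-h(q)}$-coarse set, where $h$ is replaced by $h'$ if $V\subseteq X'$.
\end{lem}

\begin{proof}
By thickness, $|U_i|\geq\gamma p\delta r$, while $|U|\leq2r/p$. Hence $n\leq2/(\gamma p^2\delta)$, and the ideal measures $t_i=|V||U_i|/|U|$ are at least $\gamma p^2\delta r/2$.

The set $V$ contains a cylinder of measure at least $\gamma pr$. That cylinder is a union of $(2\delta^2r/p)$-cells, of which there are at least $\gamma p^2/(2\delta^2)\geq n$. Choose $n-1$ of them, $Z_1,\dots,Z_{n-1}$. By the choice of $\delta$,
\begin{equation}\label{eq-Z}
2\delta^2r<|Z_j|\leq t_i/2\qquad\text{for all }i,j.
\end{equation}
Cut the rest of $V$ along the $\delta^2r$-cells into nonempty \emph{fragments}, and list these in some order. Let $0=s_0<\dots<s_m$ be the partial sums of their measures. Consecutive sums differ by at most $\delta^2r$.

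For $1\leq i<n$, put
\[
v_i=\sum_{j\leq i}t_j-\sum_{j<i}|Z_j|,\qquad I_i=\bigl[v_i-\tfrac34|Z_i|,\ v_i-\tfrac14|Z_i|\bigr].
\]
By \eqref{eq-Z}, these intervals lie in $[0,s_m]$, are disjoint and in increasing order, and are longer than $\delta^2r$. Choose $s_{m_i}\in I_i$, and put $m_0=0$ and $m_n=m$. Since $(v_i-s_{m_i})/|Z_i|\in[\frac14,\frac34]$, the resolution, scaled into $Z_i$, provides $E_i\subseteq Z_i$ whose measure is within $2^{-q}|Z_i|$ of $v_i-s_{m_i}$.

Let $V_i$ consist of $Z_{i-1}\setminus E_{i-1}$, the fragments numbered $m_{i-1}+1,\dots,m_i$, and $E_i$, omitting undefined terms. For $i<n$, the measure of $V_1\cup\dots\cup V_i$ is within $2^{-q}|Z_i|$ of $t_1+\dots+t_i$, and for $i=n$ the two are equal. By \eqref{eq-Z}, $|V_i|$ is within $2^{-q}t_i$ of $t_i$.

A cylinder of measure at most $\delta^2r$ that meets $V_i$ lies either in some $Z_j$ or in the cell of a fragment. In the first case $V_i$ agrees on it with $E_j$ or with $Z_j\setminus E_j$. In the second case $V_i$ agrees on it with $V$. This proves thickness, and coarseness is immediate from the construction.
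\end{proof}

Each $U_i$ lies in a $\delta r$-cell and is thick below $\delta r$. So the reversed pair $(V_i,U_i)$ is $\delta r$-matched, provided its ratio of measures is still in $[p/2,2/p]$. The constant $\gamma$ has not changed, which allows us to iterate.

\begin{thm}\label{thm-build}
Let $h,h'$ be resolutions for $\ell,\ell'$.
\begin{itemize}
\item[(i)] For every rational $\beta>0$ there is a recoding with redundancy $\bigl(h(q_{n+1})+O(1),\,h'(q_{n+1})+O(1)\bigr)$, where $q_n=\lceil(1+\beta)\log(n+1)\rceil+b$ for a constant $b$.
\item[(ii)] There is $C$ such that for every $q\geq3$ there are $(\max(h(q),h'(q))+C)$-equivalent points $x,y$ with $\dim^\mu(x)\geq1-2^{4-q}$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Choose $b$ so that $\sum_j2^{-q_j}\leq\frac14$. Stage $0$ consists of the $1$-matched pair $(X,X')$. To pass from stage $j$ to stage $j+1$, apply Lemma \ref{lem-refine} with $r=\delta^j$ and $q=q_j$ to every pair. Along any chain of pairs, the natural logarithm of the ratio of the $\mu$-measure to the $\mu'$-measure changes by at most $\sum_j2^{1-q_j}<\ln2$. So all pairs at stage $j$ are $\delta^j$-matched. The construction is effective, since the sets $E_i$ can be found by search.

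By induction, each set at stage $j$ lies in a cylinder of measure at most $\delta^{j-1}$, and it is $p\delta^{j+1}2^{-h(q_j)}$-coarse (with $h'$ in $X'$). The stages form nested partitions of both spaces, whose parts are paired off and shrink to points. They therefore define a bijection $f$.

Declare $\tau\preceq\Phi(\sigma)$ when $\cyl\sigma$ lies in a set of some stage whose partner lies in $\cyl\tau$. Let $y=f(x)$ and $n\geq1$, and let $j$ be least with $\delta^{j-1}\leq\mu'(y\uh n)$. Then $j\leq n+1$, and the stage $j$ set containing $y$ lies in $\cyl{y\uh n}$. Its partner contains a cylinder around $x$ of measure at least
\[
p\delta^{j+1}2^{-h(q_j)}\geq p\delta^32^{-h(q_{n+1})}\mu'(y\uh n).
\]
This is the required bound. The inverse is treated in the same way.

\medskip
\noindent(ii) We now keep the precision fixed at $q$ and periodically discard part of both spaces. Put $N=2^{q-2}$. A pair of $r$-cells is $r$-matched, with ratio in $[p,1/p]$. We can therefore refine it $N$ times with precision $q$ without leaving $[p/2,2/p]$. This yields more than $p\delta^{-N}$ pairs, hence at least $B=\lceil\delta^{1-N}\rceil$. Each resulting set is thick below $\delta^{N+1}r$, so it contains a $\delta^{N+2}r$-cell. Keep $B$ of the pairs, shrink each of their sets to such a cell, and repeat, starting from $(X,X')$.

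We obtain nested stages at all scales $\delta^j$ with $j\not\equiv-1\pmod{N+2}$. They satisfy the size and coarseness bounds in (i), with $q_j=q$. Each $z\in\Sigma_B^\infty$ selects a chain of pairs, and so points $x$ and $y$. The computation in (i), with at most one more factor $\delta$, shows that $x$ and $y$ are $(\max(h(q),h'(q))+C)$-equivalent.

Let $z$ be Martin-L\"of random for the uniform measure. The string $x\uh n$ determines $z\uh i$ effectively whenever $\mu(x\uh n)\leq\delta^{(N+2)i}$. Hence
\[
\dim^\mu(x)\geq\frac{\log B}{(N+2)\log(1/\delta)}\geq\frac{N-1}{N+2}\geq1-2^{4-q}.\qedhere
\]
\end{proof}

Theorems \ref{thm-res}(i) and \ref{thm-build}(i) give a recoding with redundancy $O(\log n)$ between any two length functions. We can now also prove the main theorem.

\begin{proof}[Proof of Theorem \ref{thm-main}]
Almost every $\ell'$ satisfies \eqref{eq-sep} and is Diophantine with $\kappa(\ell')=k'\geq\kappa$. By Theorem \ref{thm-res}(ii), both length functions then have resolutions $O((q+1)^{1/\kappa})$. Theorem \ref{thm-build}(i) gives (i). Theorem \ref{thm-build}(ii), with $q$ a small constant multiple of $G^\kappa$, gives the lower bound in (iii).

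For (ii), if $c$ is small then Theorem \ref{thm-lower} gives
\[
K(y\uh n)\leq-\log\mu'(y\uh n)-\sqrt n+O(\log n).
\]
So $y$ is not random, and by Proposition \ref{prop-dim} neither is $x$. For constant $g=G$, the same two results give $\ddim^\mu(x)=\ddim^{\mu'}(y)\leq1-2^{-C(G+1)^\kappa}/\log(1/p)$. This is the upper bound in (iii).
\end{proof}

\subsection{Two consequences}
We first translate Theorem \ref{thm-main} into geometry.

\begin{cor}\label{cor-geom}
Let $2\leq k\leq k'$. For almost every pair of positive probability vectors $(p_i)_{i<k}$ and $(p'_i)_{i<k'}$, the following holds. If $E,F$ are dust-like self-similar sets of dimension $s$ with ratios $p_i^{1/s}$ and $(p_i')^{1/s}$, then for some $C$ there is a homeomorphism $f:E\to F$ with
\[
\left|\log\frac{|f(u)-f(v)|}{|u-v|}\right|\leq C\Bigl(\log\log\frac1{|u-v|}\Bigr)^{1/k}
\]
for all sufficiently close $u\neq v$. For small enough $C>0$ there is no such homeomorphism.
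\end{cor}

\begin{proof}
The conditions used in Theorem \ref{thm-main} are Borel, so by Fubini's theorem they hold for almost every pair, with $\kappa=k$. If $u,v\in E$ have addresses $x,\tilde x$, then $|u-v|^s$ is comparable to $\mu(x\wedge\tilde x)$, and likewise in $F$. Let $g(n)=C(\log n)^{1/k}$. It suffices to show that a bijection $f:X\to X'$ has redundancy $g+O(1)$, relative to some oracle, exactly when
\begin{equation}\label{eq-metric}
\bigl|\log\mu'(f(x)\wedge f(\tilde x))-\log\mu(x\wedge\tilde x)\bigr|\leq g(|x\wedge\tilde x|)+O(1)\qquad(x\neq\tilde x).
\end{equation}
Note that multiplying $n$ by a constant changes $g(n)$ by $O(1)$.

Suppose $f$ has that redundancy, and let $n=|f(x)\wedge f(\tilde x)|+1$. A prefix of $x$ that computes $f(x)\uh n$ must extend $x\wedge\tilde x$. Hence $\mu(x\wedge\tilde x)\geq2^{-g(n)-O(1)}\mu'(f(x)\wedge f(\tilde x))$. Together with the symmetric inequality, this shows that $n$ is comparable to $|x\wedge\tilde x|+1$, and \eqref{eq-metric} follows.

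Conversely, assume \eqref{eq-metric}. If $f(\tilde x)\uh n\neq f(x)\uh n$, then $|x\wedge\tilde x|=O(n)$, and so $\mu(x\wedge\tilde x)\geq2^{-g(n)-O(1)}\mu'(f(x)\uh n)$. Thus the relation $f(\cyl\sigma)\subseteq\cyl\tau$ has redundancy $g+O(1)$. The same holds for $f^{-1}$.
\end{proof}

Second, the Diophantine hypothesis cannot be dropped. Typical behaviour in the sense of category differs from typical behaviour in the sense of measure.

\begin{prop}
Fix $k,k'\geq2$ and $g(n)=o(\log n)$. For a comeager set of $\ell$ on $k$ letters, $\kappa(\ell)=k$, and yet for almost every $\ell'$ on $k'$ letters no recoding has redundancy $g+O(1)$.
\end{prop}

\begin{proof}
Let $\mathcal L_b$ be the set of $\ell'$ whose weights exceed $1/b$ and which satisfy $|\mu'(0)-u/v|\geq1/(bv^3)$ for all fractions $u/v$ with $v\geq1$. Almost every $\ell'$ lies in $\mathcal L_b$ for all large $b$.

Fix $b$ and a length function $\ell$ with rational weights, and take $p$ smaller than $1/b$ and than these weights. The members of $\cR(D)$ are fractions with denominators $2^{O(D)}$. Put $G=\lceil g(C_0n)\rceil+b$. For a large fixed $n$, we have $2^{G/2}e^{-\sqrt n/8}<1$, and the number $\eps$ in Lemma \ref{lem-survive} is at least $2n^{-1/4}$ for all $\ell'\in\mathcal L_b$.

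The members of $\cR(D)$ are the values of finitely many continuous functions of the weights. So $\eps\geq n^{-1/4}$ throughout a neighbourhood of $\ell$. There $S_{n,G}\neq\Sigma_{k'}^n$, and no recoding to a member of $\mathcal L_b$ has redundancy $g+b$. Thus each $b$ is excluded on a dense open set. Intersect these sets with the comeager set on which $\kappa(\ell)=k$.
\end{proof}

\section{An arithmetic perspective on self-similar fractal trees}\label{sec-trees}

In this section $\ell$ and $\ell'$ are integer-valued, each with gcd $1$. We write $\lambda=2^\alpha$ and $\lambda'=2^{\alpha'}$, with degrees $d$ and $d'$. Every conjugate $z$ of $\lambda$ satisfies $\sum_iz^{-\ell(i)}=1$. By the triangle inequality $|z|\leq\lambda$, and since the gcd is $1$, equality holds only for $z=\lambda$.

\subsection{The degree of the Perron eigenvalue}

\begin{thm}\label{thm-degree}
Let $\ell,\ell'$ be integer-valued with $\alpha/\alpha'$ irrational, and let $a,a'\geq0$. There is a recoding with redundancy $(a\log n+O(1),\,a'\log n+O(1))$ if and only if $a>1/d$ and $a'>1/d'$.
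\end{thm}

For example, let $T$ have terminal nodes $0^{d-1}$ and $1^d$, where $d\geq2$. Its Perron eigenvalue is a root of $z^d-z-1$, which is irreducible \cite{Sel}. This root is a unit, so it is multiplicatively independent of $2$. For bijections between the coding sequences of $F_T$ and ordinary binary sequences, the thresholds are therefore $\frac1d\log n$ for producing the bits and $\log n$ for recovering the coding sequence. Both can be approached at once, and neither is attained.

\begin{proof}
Sufficiency follows from Theorem \ref{thm-res}(iii) and Theorem \ref{thm-build}(i) with $\beta$ small. For necessity, by symmetry it is enough to rule out a recoding $f$ with forward redundancy $\frac1d\log n+O(1)$. For such an $f$, each set $U_\tau=f^{-1}(\cyl\tau)$ is nonempty and $c(|\tau|+1)^{-1/d}\mu'(\tau)$-coarse, for a constant $c>0$. The positive function $Y(\tau)=\mu(U_\tau)/\mu'(\tau)$ satisfies $Y(\tau)=\sum_i\mu'(i)Y(\tau i)$.

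Let $\mathbb K=\Q(\lambda)$, and let $\mathbb L$ be the finite extension of $\mathbb K$ generated by the weights of $\ell'$. Choose a set $B$ of strings such that $(\mu'(w))_{w\in B}$ is a basis of $\mathbb L$ over $\mathbb K$. Let $b$ exceed their lengths, and put
\[
\Delta(\tau)=\max_{|w|\leq b}|Y(\tau w)-Y(\tau)|.
\]

\noindent\emph{Claim:} Some $y\in X'$ satisfies $\sum_j\Delta(y\uh j)<\infty$.

\medskip
Let $A=4/p$. Given $\tau$, consider $m=\max_wA^{-|w|}|Y(\tau w)-Y(\tau)|$. The maximum exists because $Y(\tau w)\leq p^{-|w|}Y(\tau)$. If $m=0$, any $y\succ\tau$ will do. Otherwise let $w=ui$ attain the maximum, where $i$ is a letter, and put $s=A^{|w|}m$.

We have $|Y(\tau u)-Y(\tau)|\leq ps/4$, and hence $|Y(\tau ui)-Y(\tau u)|\geq3s/4$. By the averaging identity, some letter $i'$ has $Y(\tau ui')\leq Y(\tau u)-3ps/4\leq Y(\tau)-ps/2$. On the other hand,
\[
\sum_{v\preceq u}\Delta(\tau v)\leq\sum_{v\preceq u}2A^{|v|+b}m\leq2A^bs\leq\frac{4A^b}p\bigl(Y(\tau)-Y(\tau ui')\bigr).
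\]
Start from the empty string and repeatedly pass from $\tau$ to $\tau ui'$. The bounds telescope, which proves the claim.

Fix such a $y$, and note that $Y$ is bounded along it. Let $N$ be large and $H=N^{1/d}$. For $N\leq j\leq2N$ and $\tau=y\uh j$, coarseness lets us choose an integer $e_j$ such that $\lambda^{e_j}\mu'(\tau)=O(H)$ and each number
\begin{equation}\label{eq-ints}
\lambda^{e_j}\mu(U_{\tau w})\qquad(|w|\leq b)
\end{equation}
is a sum of nonnegative powers of $\lambda$. These numbers are algebraic integers of size $O(H)$. Their conjugates are also $O(H)$, since no conjugate of $\lambda$ exceeds $\lambda$ in modulus.

Define a $\mathbb K$-linear map $\Lambda_\tau:\mathbb L\to\mathbb K$ by $\Lambda_\tau(\mu'(w))=\mu(U_{\tau w})$ for $w\in B$. For any $w$ with $|w|\leq b$, the number
\[
\xi=\lambda^{e_j}\bigl(\mu(U_{\tau w})-\Lambda_\tau(\mu'(w))\bigr)
\]
is a fixed $\mathbb K$-linear combination of the numbers \eqref{eq-ints}. So it has bounded denominator and conjugates $O(H)$. If we substitute $\mu(U_{\tau v})=\mu'(\tau)\mu'(v)(Y(\tau)+O(\Delta(\tau)))$, the main terms cancel, and so $|\xi|=O(H\Delta(\tau))$. The norm of $\xi$ is therefore $O(H^d\Delta(\tau))=O(N\Delta(\tau))$. Hence there is $c_1>0$ such that $\Delta(\tau)<c_1/N$ forces every such $\xi$ to vanish. In that case
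\begin{equation}\label{eq-linear}
\Lambda_{\tau i}(z)=\Lambda_\tau(\mu'(i)z)\qquad(i\in\Sigma_{k'},\ z\in\mathbb L),
\end{equation}
as one checks on the basis.

Let $(\omega_w)_{w\in B}$ be the dual basis for the trace form of $\mathbb L/\mathbb K$. Then $\Lambda_\tau(z)=\mathrm{Tr}_{\mathbb L/\mathbb K}(\zeta_\tau z)$, where $\zeta_\tau=\sum_{w\in B}\mu(U_{\tau w})\omega_w\neq0$. Equation \eqref{eq-linear} says that $\zeta_{\tau i}=\mu'(i)\zeta_\tau$. The numbers $\lambda^{e_j}\zeta_{y\uh j}$ have bounded denominators and conjugates $O(H)$, so they have height $O(\log N)$.

Suppose that $\Delta<c_1/N$ along $y$ at $t$ consecutive lengths $j,\dots,j+t-1$ in $[N,2N)$. Then
\[
\frac{\lambda^{e_{j+t}}\zeta_{y\uh(j+t)}}{\lambda^{e_j}\zeta_{y\uh j}}=\lambda^{e_{j+t}-e_j}\lambda'^{\,-v}\qquad\text{for some }v\geq t.
\]
The left side has height $O(\log N)$, so \eqref{eq-height} gives $t=O(\log N)$. It follows that $\sum_{N\leq j<2N}\Delta(y\uh j)\geq c_2/\log N$ for a constant $c_2>0$. Summing over $N=2^i$ contradicts the claim.
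\end{proof}

\subsection{A gap below logarithmic redundancy}
When $\alpha/\alpha'$ is rational, bounded redundancy is sometimes possible. The following is the theorem of Xi and Xiong, applied to dust-like sets with ratios $\mu(i)^2$ and $\mu'(i)^2$.

\begin{thm}[{\cite{XX}; see also \cite[Theorem 1.6]{Gas}}]\label{thm-xx}
For integer-valued $\ell,\ell'$ with gcd $1$, the spaces $X$ and $X'$ are bi-Lipschitz equivalent if and only if $\alpha/\alpha'\in\Q$ and $\Z[1/\lambda]=\Z[1/\lambda']$.
\end{thm}

We show that these conditions already follow from a small logarithmic bound.

\begin{thm}\label{thm-gap}
For any integer-valued $\ell,\ell'$ there is $c>0$ such that, if some recoding has redundancy $c\log n+O(1)$, then $X$ and $X'$ are bi-Lipschitz equivalent.
\end{thm}

\begin{proof}
By Theorem \ref{thm-degree} we may assume that $\alpha/\alpha'$ is rational, say $\lambda^a=\lambda'^{\,b}=\beta$ with $a,b\geq1$. No other conjugate of $\lambda$ has modulus $\lambda$, so $\Q(\lambda)=\Q(\beta)$, and likewise $\Q(\lambda')=\Q(\beta)$.

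Let $R=\Z[1/\lambda]$ and $R'=\Z[1/\lambda']$. We have $\lambda=\sum_i\lambda^{1-\ell(i)}\in R$, and similarly $\lambda'\in R'$. The ring $\mathcal O=\Z[\lambda,\lambda',1/\beta]$ is a finitely generated $\Z[\beta,1/\beta]$-module inside $\Q(\beta)$. Hence $m\mathcal O\subseteq R\cap R'$ for some integer $m\geq1$. The ring $\mathcal O/m\mathcal O$ is finite and $\lambda,\lambda'$ are units, so $\lambda^e\equiv\lambda'^{\,e}\equiv1\pmod{m\mathcal O}$ for some $e\geq1$. Fix $L$ such that, on each side, the costs of strings of length at most $L$ include $e$ consecutive integers.

Let $f$ be a recoding with redundancy $g(n)=c\log n+O(1)$. Put $U_\tau=f^{-1}(\cyl\tau)$ and $Y(\tau)=\mu(U_\tau)/\mu'(\tau)$. For large $n$, set $G=\lceil g(C_0n)\rceil$ and $t=C_0(G+L+1)$. For $|\tau|\leq n$, the sets $U_\tau$ are exactly those in the proof of Lemma \ref{lem-survive}.

\medskip
\noindent\emph{Claim:} If $c$ is small and $n$ is large, there is $\tau$ with $|\tau|\leq n-t$ such that $Y(\tau w)=Y(\tau)$ for all $|w|\leq t$.

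\medskip
Suppose not. By averaging, each such $\tau$ then has a $w$ of length exactly $t$ with $\mu(U_{\tau w})/\mu(U_\tau)\neq\mu'(w)$. As in Lemma \ref{lem-survive}, the left side belongs to $\cR(D)$ for some $D=O(G+1)$. Both sides thus have height $O(G+1)$ in $\Q(\beta)$, so they differ by at least $2^{-C(G+1)}$, with $C$ independent of $f$ and $c$. Applying \eqref{eq-hell} to blocks of $t$ symbols gives
\[
1\leq2^{G/2}\exp\bigl(-\lfloor n/t\rfloor\,4^{-C(G+1)}/8\bigr).
\]
This is false for large $n$ if $c\leq1/(4C)$, which proves the claim.

Fix such a $\tau$ and put $u=Y(\tau)$. For $|w|\leq L$ we have $u\mu'(\tau w)=\mu(U_{\tau w})\in R$. So $u\lambda'^{\,j}\in R$ for $e$ consecutive integers $j$. In particular $u\in\mathcal O$, and reduction modulo $m\mathcal O$ shows that $u\lambda'^{\,j}\in R$ for all $j\in\Z$. Thus $uR'\subseteq R$.

Next choose a cylinder $\cyl\sigma\subseteq U_\tau$ of measure at least $2^{-G}\mu'(\tau)$. For $|w|\leq L$ we have $|\sigma w|\leq C_0n$, so the set $f(\cyl{\sigma w})\subseteq\cyl\tau$ is $4^{-G}p^L\mu'(\tau)$-coarse. It is therefore a union of cylinders extending $\tau$ by at most $t$ symbols. By the claim, $\mu(\sigma w)=u\,\mu'(f(\cyl{\sigma w}))\in uR'$. The argument of the previous paragraph now gives $u^{-1}R\subseteq R'$.

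Hence $R=uR'$. It follows that $R'R=R$, so $R'\subseteq R$, and by symmetry $R=R'$. Theorem \ref{thm-xx} completes the proof.
\end{proof}

Since redundancy $O(\log n)$ is always available, the coding spaces of two finite trees are either bi-Lipschitz equivalent or have optimal redundancy of order $\log n$. The intermediate orders $(\log n)^{1/k}$ of Theorem \ref{thm-main} never occur between integer-valued length functions.

\end{document}
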